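\documentclass{elsart}

\usepackage{amsmath,amssymb}

\newcommand{\W}{\textsc{W}}
\newcommand{\FPT}{\textsc{FPT}}
\newcommand{\PHP}{\mathrm{PHP}}
\newtheorem{observation}{Observation}

\begin{document}

\begin{frontmatter}

\title{A short proof that embedded $\W[1]$-parameterized Resolution is not
fpt-bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Martin showed that embedded $\W[1]$-parameterized Resolution is not
fpt-bounded, by a reduction to Haken's lower bound for the pigeonhole
principle. We give a short proof that assumes no earlier lower bound. It
consists of an adversary lemma and an injective encoding of partial matchings.
For each fixed odd value of the parameter it gives an exponential lower bound
for Martin's formulae, and it proves Haken's theorem along the way.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Parameterized proof complexity was proposed by Dantchev, Martin and Szeider
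\cite{DMS} as a source of evidence that $\FPT \neq \W[2]$, and was developed
further in \cite{BGLR}. Martin \cite{Martin} adapted it to $\W[1]$, where the
task is to certify that a $3$-CNF has no satisfying assignment of weight exactly
$k$. The weight condition may be given to Resolution as a long list of explicit
axioms, and then lower bounds come from counting the axioms that are needed. It
may also be given by polynomially many pigeonhole clauses, which yields
\emph{embedded $\W[1]$-parameterized Resolution}. The principal result of
\cite{Martin} is that this second system is not fpt-bounded: for each odd $k$,
certain formulae $\Psi'_{n,k}$ have no refutations of size $f(k)\cdot n^c$.

Martin's proof passes through an auxiliary contradiction, built from two
pigeonhole principles, and then invokes Haken's theorem \cite{Haken}. The
auxiliary contradiction is easy to remove, since a pigeonhole principle appears
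as soon as the original variables are set to false. The difficulty lies in
Haken's theorem, and this is the part that we simplify.

The idea is as follows. Take any partial matching $\rho$ of pigeons to holes that
leaves $2d$ holes free. Every refutation contains a clause $C$ that is satisfied
by no pair of $\rho$, but by each of $d$ further pairs that can be added to
$\rho$ together. Add them. From $C$ and the enlarged matching we recover $\rho$,
by deleting the pairs that satisfy $C$. For fixed $k$ and $d$, the matchings with
$2d$ free holes outnumber those with $d$ free holes by a factor of order $n^d$.
So the refutation has $\Omega(n^d)$ clauses, and $d$ was arbitrary.

Section~\ref{sec:prelim} gives the definitions and compares this argument with
earlier ones. Section~\ref{sec:explicit} recalls the easy bound for explicit
weight axioms. The new proof occupies Sections~\ref{sec:php}
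and~\ref{sec:embed}.

\section{Preliminaries}
\label{sec:prelim}

Write $[n]=\{1,\ldots,n\}$, and regard clauses as sets of literals. A
\emph{Resolution refutation} of a CNF is a sequence of clauses that ends with the
empty clause. Each member is an initial clause, or a \emph{weakening} (any
superset) of an earlier clause, or the \emph{resolvent} $P\vee Q$ of earlier
clauses $P\vee x$ and $Q\vee\neg x$. The \emph{size} of the refutation is the
number of clauses in it.

A pair $(\mathcal{F},k)$, with $\mathcal{F}$ a $3$-CNF in variables
$v_1,\ldots,v_n$, is a \emph{weighted parameterized contradiction} if no
assignment with exactly $k$ true variables satisfies $\mathcal{F}$. A system for
refuting these is \emph{fpt-bounded} if each has a refutation of size at most
$f(k)\cdot|\mathcal{F}|^c$, for some computable $f$ and some constant $c$.

We consider the two systems of \cite{Martin}. \emph{$\W[1]$-parameterized
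Resolution} adds to $\mathcal{F}$ all clauses made of $k+1$ negated variables and
all clauses made of $n-k+1$ unnegated variables; only those that are used count
towards the size. \emph{Embedded $\W[1]$-parameterized Resolution} instead
refutes the CNF $\mathcal{F}'$ obtained by adding, for $i\neq l\in[n]$, the
clauses
\begin{align}
&\neg v_i\vee\textstyle\bigvee_{j\in[k]} r_{i,j}, &
&\neg v_i\vee\neg r_{i,j}\vee\neg r_{l,j} \quad (j\in[k]), \label{eq:r}\\
&v_i\vee\textstyle\bigvee_{j\in[n-k]} s_{i,j}, &
&v_i\vee\neg s_{i,j}\vee\neg s_{l,j} \quad (j\in[n-k]). \label{eq:s}
\end{align}
Martin's hard instances, for $n$ even and $k<n$ odd, are
\[
\Psi_{n,k}:=\bigwedge_{a\in[n/2]}
(v_{2a-1}\vee\neg v_{2a})\wedge(\neg v_{2a-1}\vee v_{2a}).
\]
Every satisfying assignment has even weight, so $(\Psi_{n,k},k)$ is a weighted
parameterized contradiction.

For $n>h$, the contradiction $\PHP_{n,h}$ has \emph{pigeons} $[n]$ and
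\emph{holes} $[h]$. Its clauses are $\bigvee_{j\in[h]}s_{i,j}$ and
$\neg s_{i,j}\vee\neg s_{l,j}$, for $i\neq l\in[n]$ and $j\in[h]$. A
\emph{matching} is a set of pairs $(i,j)\in[n]\times[h]$ in which no pigeon and
no hole is repeated. It \emph{places} the pigeons that occur in it, and the holes
that do not occur in it are \emph{free}. A pair $(i,j)$ \emph{satisfies} a clause
if the clause contains $s_{i,j}$, or contains $\neg s_{i,j'}$ for some
$j'\neq j$. A matching satisfies a clause if one of its pairs does.

\subsection{Known Results}

The statement to be reproved is the following.

\begin{thm}[Martin {\cite[Lemma 5]{Martin}}]
\label{thm:martin}
Let $k$ be odd. There are no function $f$ and constant $c$ such that, for all
even $n>k$, the formula $\Psi'_{n,k}$ has a Resolution refutation of size at most
$f(k)\cdot n^c$.
\end{thm}

\noindent Its original proof rests on Haken's theorem that $\PHP_{h+1,h}$
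requires size $2^{\Omega(h)}$, of which two simplified proofs are standard. Beame
and Pitassi \cite{BP} make all clauses monotone, use a complexity measure defined
from critical assignments to find a clause with quadratically many literals, and
eliminate such clauses by an iterated greedy restriction. Pudl\'ak \cite{Pudlak}
(see also \cite{Nordstrom}) lets an adversary play from a random partial
matching, and then estimates the probability that a given position of the game is
consistent with that matching.

We keep Haken's plan of assigning to each partial matching a clause that can
serve only a few of them. Our Lemma~\ref{lem:heavy} is Pudl\'ak's adversary
strategy in static form, phrased with heavy pigeons in the manner of Razborov
\cite{RazFPHP}. The simplification is in Lemma~\ref{lem:count}, where an
injection replaces the probability estimate and the iterated restriction. No
critical assignments, monotone clauses or complexity measure are needed, and
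Theorem~\ref{thm:martin} follows by reading off the degree of a polynomial.

The device of encoding a restriction by a satisfying extension comes from
Razborov's proof of the switching lemma \cite{RazSwitch}; for matchings, see
\cite{Beame,Thapen}. Here it is applied to a single clause, so that decoding
takes one step and needs no side information. We have not seen Haken's theorem
proved in this way. Li, Li and Ren \cite{LLR} do recast the proof of Beame and
Pitassi as a compression argument, and bounds of the form $n^{\Omega(d)}$ are
obtained in \cite{ALN} by restricting to a small pigeonhole principle. None of
these results is assumed below.

\section{Lower bounds for $\W[1]$-parameterized Resolution}

\subsection{Explicit weight axioms}
\label{sec:explicit}

For completeness we first give Martin's argument for the system without the
embedding \cite[Lemma 3]{Martin}. It is not used afterwards.

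\begin{observation}
For $n$ even and $k<n$ odd, every refutation of $(\Psi_{n,k},k)$ in
$\W[1]$-parameterized Resolution has size at least $\binom{n/2}{(k+1)/2}$.
\end{observation}

\noindent Indeed, choose $(k+1)/2$ of the sets $\{v_{2a-1},v_{2a}\}$ and make
exactly their variables true. The only initial clause falsified is the
disjunction of the negations of these $k+1$ variables, so by soundness every
refutation uses it. For fixed $k$ and large $n$, this count exceeds the bound
$(n/2)^{k/2}$ stated in \cite{Martin}.\footnote{That bound does need $n$ to be
large relative to $k$. For $k=n-1$ and $n\geq 12$ it is greater than $2^{n+1}$,
which bounds the size of the trivial refutation.}

\subsection{The pigeonhole principle}
\label{sec:php}

Fix $n>h$, put $k=n-h$, and let $d$ be an integer with $1\leq d\leq h/2$. Given a
matching $\rho$ with exactly $2d$ free holes, call a pigeon $i$ \emph{heavy} for
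a clause $C$ if $\rho$ does not place $i$, and $(i,j)$ satisfies $C$ for at least
$d$ of the free holes $j$.

\begin{lem}
\label{lem:heavy}
Let $\rho$ be a matching with exactly $2d$ free holes. Every Resolution
refutation of $\PHP_{n,h}$ contains a clause that is not satisfied by $\rho$ and
has at least $d$ heavy pigeons.
\end{lem}

\begin{pf}
Throughout, ``free'' and ``heavy'' refer to $\rho$. Call a clause \emph{live} if
some matching $\sigma\supseteq\rho$ places all its heavy pigeons without
satisfying it. The empty clause is live, with $\sigma=\rho$. No initial clause is
live: each pigeon it mentions satisfies it in all holes but at most one, and so
is heavy or placed by $\rho$, and a matching that places these pigeons satisfies
the clause.

Let $C$ be the first live clause of the refutation, with witness $\sigma$. Then
$\rho$ does not satisfy $C$. Also $C$ is not a weakening of an earlier clause,
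since $\sigma$ would show that clause to be live. So $C$ is the resolvent of
earlier clauses $P\vee s_{i,j}$ and $Q\vee\neg s_{i,j}$.

Suppose that $C$ has fewer than $d$ heavy pigeons. Keeping in
$\sigma\setminus\rho$ only the pairs that place these, we may assume that
$\sigma$ occupies fewer than $d$ free holes. We may then assume that $\sigma$
places $i$. For otherwise $i$ is not heavy, so it satisfies $C$ in fewer than $d$
free holes, and one of the $2d$ free holes can take $i$ without a collision and
without satisfying $C$.

Let $A$ be $Q\vee\neg s_{i,j}$ if $(i,j)\in\sigma$, and $P\vee s_{i,j}$
otherwise. Then $\sigma$ does not satisfy $A$. Every pigeon other than $i$ that
is heavy for $A$ is heavy for $C$, so $\sigma$ places all the heavy pigeons of
$A$. Thus $A$ is live and precedes $C$, a contradiction.
\end{pf}

\begin{lem}
\label{lem:count}
If $\PHP_{n,h}$ has a Resolution refutation of size $S$, then
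\begin{equation}
\label{eq:bound}
S\;\geq\;\frac{\binom{n-k-d}{d}}{\binom{2d}{d}\binom{k+2d}{d}}.
\end{equation}
\end{lem}

\begin{pf}
The number of matchings with exactly $t$ free holes is
$N_t=\binom{h}{t}\,n!/(k+t)!$.

For each matching $\rho$ with exactly $2d$ free holes, take a clause $C$ and $d$
heavy pigeons from Lemma~\ref{lem:heavy}. Place these pigeons one after another
in distinct free holes, so that each new pair satisfies $C$. This can be done in
at least $d!$ ways, and each gives a matching $\rho'$ with exactly $d$ free
holes. Now $C$ and $\rho'$ determine $\rho$, because
\[
\rho=\{(i,j)\in\rho' : (i,j)\text{ does not satisfy }C\}.
\]
Hence $d!\,N_{2d}\leq S\,N_d$, which rearranges to (\ref{eq:bound}) by the
identity $\binom{h}{2d}\binom{2d}{d}=\binom{h}{d}\binom{h-d}{d}$.
\end{pf}

\subsection{Embedding into Resolution}
\label{sec:embed}

\begin{thm}
\label{thm:main}
Let $n$ be even, $k<n$ odd, and $d$ an integer with $1\leq d\leq (n-k)/2$. The
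size $S$ of any Resolution refutation of $\Psi'_{n,k}$ obeys
\textup{(\ref{eq:bound})}. In particular, Theorem~\ref{thm:martin} holds.
\end{thm}

\begin{pf}
Set every $v_i$ and every $r_{i,j}$ to false. This satisfies $\Psi_{n,k}$ and the
clauses (\ref{eq:r}), and turns the clauses (\ref{eq:s}) into $\PHP_{n,n-k}$.
Delete from the refutation all satisfied clauses and all false literals. Each
surviving inference remains valid, a resolution on an assigned variable becoming
a weakening. We are left with a refutation of $\PHP_{n,n-k}$ of size at most $S$,
and Lemma~\ref{lem:count} applies.

For fixed $k$ and $d$, the right side of (\ref{eq:bound}) is a polynomial in $n$
of degree $d$ with positive leading coefficient. If $d>c$, it exceeds
$f(k)\cdot n^c$ for all large $n$.
\end{pf}

\noindent Since $|\Psi_{n,k}|$ is polynomial in $n$, we have the following.

\begin{cor}[Martin \cite{Martin}]
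No fpt bound holds for embedded $\W[1]$-parameterized Resolution, even on the
instances with $k$ equal to any one odd number.
\end{cor}

\noindent Finally, the same inequality gives an exponential bound for each fixed
$k$. For $n-k\geq 33$, take $d=\lfloor (n-k)/33\rfloor$. The numerator of
(\ref{eq:bound}) is at least $((n-k-d)/d)^d\geq 2^{5d}$, and the denominator is
at most $2^{k+4d}$. So refutations of $\Psi'_{n,k}$ and of $\PHP_{n,n-k}$ have
size at least
\[
2^{\lfloor (n-k)/33\rfloor-k}.
\]
The case of $\PHP_{n,n-1}$ is Haken's theorem.

\end{document}
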